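# Worst-Case Energy of Short-Horizon Model-Predictive Control in Natural Gas Pipeline Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much compressor energy can be lost by model-predictive control (MPC) that optimizes a lumped element pipeline model one step ahead under constant loads. Let $R$ be the ratio of the maximum to the minimum admissible density. On a tree with one supply node, equally efficient compressors, and inactive flow limits, every equilibrium of the linear or nonlinear MPC consumes at most $R^2+o(1)$ times the energy of the best steady state as the mesh is refined. A straight pipeline shows that $R^2$ is sharp for every sampling interval, and a network with one loop admits no finite bound. We also examine longer horizons on a long friction-dominated line with one segment per compressor, $R\le2$, and suitable operating limits. There, nonlinear MPC without terminal conditions loses a factor arbitrarily close to $R^2$ at small loads, from every initial state, whenever its horizon is a vanishing fraction of the transit time of the gas.

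## 1 Introduction

Compressors in a transmission pipeline replace the pressure lost to friction. At a given mass flow, denser gas moves more slowly and costs less to transport. Steady-state optimization exploits this classical fact [9, 11]. However, a pipeline must be filled before it can operate at high density, and the energy spent on filling is recovered only gradually. A controller with a short horizon may never make this investment.

Model-predictive control (MPC) of pipelines has a long history [2, 8], and optimization over a single time step has been studied as instantaneous control [6]. Baker, Shivakumar, Armbruster, Platte, and Zlotnik [1] proposed nonlinear and adaptive linear MPCs that minimize compressor energy over one implicit Euler step. Their controllers are much faster than optimal control over a full day and are nearly 95% optimal in 24-hour simulations of two networks. We ask what level of optimality can be guaranteed in sustained operation.

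The closest theory concerns economic MPC without terminal conditions. Under turnpike and controllability assumptions, its average performance on a fixed plant approaches the optimum as the horizon grows [3, 4]. Zanon and Faulwasser [12] show that finite horizons generally prevent convergence to the optimal steady state, and that a linear terminal penalty removes this bias. For gas flow, a turnpike property has been proved for a tracking objective [5], and a greedy operating rule has been compared numerically with steady-state optimization [9]. Thus the existence of a bias is known. We are not aware of an earlier bound on its size that is uniform over networks, or of a matching example.

The first contribution of this paper is such a bound under constant loads. Let $R=\rho^{\max}/\rho^{\min}$, and let $\varepsilon<1$ bound the relative density drop across one mesh segment at minimum density. Consider trees with one supply node, equally efficient compressors, and inactive flow limits. We prove that the worst ratio between the energy of an MPC equilibrium and that of the best steady state lies between

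$$R^2\qquad\text{and}\qquad (R+\varepsilon/R)^{2/(1-\varepsilon)}.$$

This holds for both controllers of [1], for every sampling interval, with or without inertia. For the density limits of the first example in [1], the guaranteed optimality on fine meshes is therefore $(21/35)^2=36\%$. A single loop removes the guarantee altogether.

The second contribution identifies the horizon needed to avoid this loss. We consider nonlinear MPC on a friction-dominated line with $n$ single-segment stages, $R\le2$, and the operating limits of Section 5. With a horizon of $o(n)$ steps, the long-run energy is asymptotically at least that of operation at minimum density, even if the initial state is optimal. Optimal plans much longer than $n$ steps, executed to completion, are asymptotically optimal. The required horizon thus scales with the time that gas takes to cross the pipeline.

Section 2 states the model and the controllers. Section 3 proves the bound on trees, and Section 4 constructs the worst-case networks. Longer horizons are analyzed in Section 5. Section 6 evaluates the bounds for practical parameters, and Section 7 concludes.

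## 2 Network Flow Equations and Model-Predictive Control

### 2.1 Lumped Element Model

We use the discretization of [1, 7]. The refined network is a directed graph in which edge $k:i\mapsto j$ has length $\ell_k$, diameter $D_k$, area $\chi_k$, and friction factor $\lambda_k$. Its inlet mass flow is $q_k$, and $\mu_k$ is the compressor ratio at its inlet. Node $0$ supplies gas at constant density $\rho_0$. Every other node $j$ has density $\rho_j$ and a constant withdrawal $w_j\ge0$. All densities, flows, and withdrawals are divided by $\rho^{\min}$.

Let $\sigma$ be the sound speed and $\Delta t$ the sampling interval. Set $\delta=1$ if inertia is retained and $\delta=0$ for friction-dominated flow. Define

$$C_j=\frac{1}{\Delta t}\sum_{k\text{ into }j}\chi_k\ell_k,\qquad r_k=\frac{\lambda_k\ell_k}{2D_k\sigma^2\chi_k^2},\qquad I_k=\frac{\delta\ell_k}{\sigma^2\chi_k\Delta t}.$$

One implicit Euler step from $\bar x=(\bar\rho,\bar q,\bar\mu)$ to $x=(\rho,q,\mu)$ satisfies

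$$C_j(\rho_j-\bar\rho_j)=\sum_{k\text{ into }j}q_k-\sum_{k\text{ out of }j}q_k-w_j,\tag{1}$$

$$\mu_k\rho_i=F_k(\rho_j,q_k):=\rho_j+\frac{r_kq_k^2}{\rho_j}+I_k(q_k-\bar q_k).\tag{2}$$

The operating limits are

$$1\le\rho_j\le R,\qquad 0\le q_k\le q_k^{\max},\qquad 1\le\mu_k\le\mu_k^{\max},\tag{3}$$

where $R>1$, and $\mu_k^{\max}=1$ on edges without a compressor. The energy used in one step is proportional to

$$J(x)=\sum_k\eta_kq_k(\mu_k^m-1).\tag{4}$$

Here $m=(\gamma-1)/\gamma\in(0,1)$, and $\gamma$ is the isentropic exponent. We scale the coefficients so that $1\le\eta_k\le\kappa$. Equal efficiencies correspond to $\kappa=1$.

### 2.2 Controllers and Their Equilibria

The *nonlinear MPC* minimizes (4) subject to (1)–(3), replaces $\bar x$ with the solution, and repeats. The *linear MPC* does the same after linearizing (2) and (4) about $\bar x$ [1, Section 8].

We call $\bar x$ an *admissible steady state* if $x=\bar x$ satisfies (1)–(3), and we write $J^*$ for the least energy among such states. An admissible steady state is an *equilibrium* if it solves its own linear program or is a local minimizer of its own nonlinear program. Every equilibrium satisfies

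$$J(x)\ge J(\bar x)-o(\|x-\bar x\|)\quad\text{as }x\to\bar x\text{ subject to (1)–(3)}.\tag{5}$$

This is immediate for a local minimizer. If (5) failed in the linear case, a limit of normalized differences $(x-\bar x)/\|x-\bar x\|$ would be a feasible descent direction for the linear program.

## 3 Equilibrium Analysis on Tree Networks

In this section, the network is a tree directed away from node $0$, and $1\le\rho_0\le R$. We label each edge by its outlet node $k$ and denote its inlet node by $k^-$. All steady states have the same flows $\bar q_k$. We assume that

$$0<\bar q_k<q_k^{\max},\qquad \varepsilon:=\max_k r_k\bar q_k^2<1.\tag{6}$$

The parameter $\varepsilon$ tends to zero with the segment lengths. In a steady state, the discharge density $p_k=\mu_k\rho_{k^-}$ equals $\psi_k(\rho_k)$, where

$$\psi_k(\rho)=\rho+r_k\bar q_k^2/\rho.$$

This function is increasing and convex on $[1,\infty)$. In particular, $p_k\le P:=R+\varepsilon/R$.

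### 3.1 Steady and Transient Perturbations

We first show that the MPC detects any first-order saving obtained by lowering densities. The argument rests on the following sign property.

**Proposition 1** *Let $\mathcal A$ be a set of edges, let $\alpha_k,\beta_k,\mu_k>0$, and let $b_k\ge0$. Suppose that $v_0=0$ and*

$$y_k=C_kv_k-b_k+\sum_{l:\,l^-=k}y_l,$$

$$v_k=0\ \ (k\in\mathcal A),\qquad \alpha_kv_k+\beta_ky_k=\mu_kv_{k^-}\ \ (k\notin\mathcal A).$$

*Then $v_k\ge0$ for all $k$, and $y_k\le0$ for $k\in\mathcal A$. If $b=0$, then $v=y=0$.*

**Proof** We show by induction from the leaves that $y_k=Y_kv_{k^-}-e_k$, where $Y_k,e_k\ge0$ and $e_k=0$ if $b=0$. Suppose that this holds for the edges leaving node $k$. Then $y_k=G_kv_k-B_k$, with $G_k=C_k+\sum_lY_l>0$ and $B_k=b_k+\sum_le_l\ge0$. For $k\in\mathcal A$, this gives $y_k=-B_k\le0$. For $k\notin\mathcal A$,

$$v_k=\frac{\mu_kv_{k^-}+\beta_kB_k}{\alpha_k+\beta_kG_k},\qquad y_k=\frac{G_k\mu_kv_{k^-}-\alpha_kB_k}{\alpha_k+\beta_kG_k}.$$

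This completes the induction. Evaluating these formulas outward from $v_0=0$ proves the remaining claims. $\square$

**Proposition 2** *Let $\bar x$ be an equilibrium. Then $J(\tilde x)\ge J(\bar x)-o(\|\tilde x-\bar x\|)$ as $\tilde x\to\bar x$ through admissible steady states with $\tilde\rho\le\bar\rho$.*

**Proof** Put $\omega=\|\tilde x-\bar x\|$ and $\mathcal A=\{k:\bar\mu_k>1\}$. We seek a solution $x$ of (1)–(2) with

$$\rho_k=\tilde\rho_k\ \ (k\in\mathcal A),\qquad\mu_k=\tilde\mu_k\ \ (k\notin\mathcal A).$$

On $\mathcal A$, equation (2) defines $\mu_k$. The other equations form a square system for $(\rho,q)$. By (6), both partial derivatives of $F_k$ are positive near $\bar x$. The case $b=0$ of Proposition 1 therefore shows that the Jacobian is invertible. The implicit function theorem provides a solution with $\|x-\bar x\|=O(\omega)$.

Set $v=\rho-\tilde\rho$ and $y=q-\bar q$, and subtract the steady equations for $\tilde x$. By the mean value theorem, Proposition 1 applies with $b_k=C_k(\bar\rho_k-\tilde\rho_k)$. Hence $\rho\ge\tilde\rho\ge1$, and for $k\in\mathcal A$,

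$$q_k\le\bar q_k,\qquad\mu_k=F_k(\tilde\rho_k,q_k)/\rho_{k^-}\le\tilde\mu_k.$$

For small $\omega$, continuity gives the flow limits and $\mu_k>1$ on $\mathcal A$. It also gives $\rho_k<R$ outside $\mathcal A$, where $\bar\rho_k<\bar\rho_{k^-}\le R$. Thus $x$ satisfies (3).

An edge in $\mathcal A$ uses no more energy in $x$ than in $\tilde x$. On any other edge, the difference is $\eta_k(q_k-\bar q_k)(\tilde\mu_k^m-1)=O(\omega^2)$. Therefore $J(x)\le J(\tilde x)+O(\omega^2)$, and (5) gives the result. $\square$

### 3.2 Energy Bound

**Theorem 1** *Consider a tree directed away from one supply node with $1\le\rho_0\le R$, and assume (6). For every $\Delta t>0$ and $\delta\in\{0,1\}$, every equilibrium $\bar x$ satisfies*

$$J(\bar x)\le\kappa\,(R+\varepsilon/R)^{2/(1-\varepsilon)}\,J^*.$$

**Proof** Let $x'$ be any admissible steady state. Put $\theta=2/(1-\varepsilon)$ and define

$$g(a,b)=\min(1,b/a),\qquad f(a,b)=\min(0,a^\theta-b^\theta)/\theta.$$

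For a function $\Phi$ of two densities, write

$$[\Phi]_k=\Phi(\bar p_k,p_k')-\Phi(\bar\rho_{k^-},\rho'_{k^-})$$

for its change across the inlet of edge $k$. We use $g$ where $\bar x$ is denser than $x'$, and $f$ where it is less dense.

*Step 1.* For $0<\tau<1$, define

$$\rho_k^\tau=(1-\tau)\bar\rho_k+\tau\min(\bar\rho_k,\rho_k'),\qquad p_k^\tau=(1-\tau)\bar p_k+\tau\min(\bar p_k,p_k'),$$

and $\mu_k^\tau=p_k^\tau/\rho^\tau_{k^-}$. The inequalities $\rho_{k^-}\le p_k\le\mu_k^{\max}\rho_{k^-}$ are preserved by minima and convex combinations, so $1\le\mu_k^\tau\le\mu_k^{\max}$. Because $\psi_k$ is increasing and convex, $\psi_k(\rho_k^\tau)\le p_k^\tau$.

Starting from $\tilde\rho_0=\rho_0$, define $\tilde\rho_k\ge1$ recursively by

$$\psi_k(\tilde\rho_k)=\min(\mu_k^\tau\tilde\rho_{k^-},\bar p_k).$$

By induction, the right-hand side lies between $\psi_k(\rho_k^\tau)$ and $\psi_k(\bar\rho_k)$. Thus $\tilde\rho_k$ exists and $\rho_k^\tau\le\tilde\rho_k\le\bar\rho_k$. The corresponding ratio $\tilde\mu_k=\min(\mu_k^\tau,\bar p_k/\tilde\rho_{k^-})$ lies in $[1,\mu_k^\tau]$. We obtain an admissible steady state with $\|\tilde x-\bar x\|=O(\tau)$ and

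$$J(\tilde x)\le\sum_k\eta_k\bar q_k\big((\mu_k^\tau)^m-1\big).$$

The derivative of $\log\mu_k^\tau$ at $\tau=0$ is $[g]_k$. Proposition 2 therefore yields

$$\sum_k\eta_k\bar q_k\bar\mu_k^m[g]_k\ge0.\tag{7}$$

*Step 2.* With $z=r_k\bar q_k^2/\rho^2\le\varepsilon$, the derivative of $\psi_k(\rho)^\theta-\rho^\theta$ on $[1,\infty)$ is

$$\theta\rho^{\theta-1}\big((1+z)^{\theta-1}(1-z)-1\big).$$

It is nonnegative because

$$(\theta-1)\log(1+z)\ge\frac{1+z}{1-z}\cdot\frac{z}{1+z}\ge-\log(1-z).$$

Consequently, $f(\bar p_k,p_k')\le f(\bar\rho_k,\rho_k')$. Since $f$ vanishes at the supply node, conservation of mass gives

$$\sum_k\bar q_k[f]_k\le\sum_jw_jf(\bar\rho_j,\rho_j')\le0.\tag{8}$$

*Step 3.* Let $\Phi_k=\kappa f-\eta_kP\bar\mu_k^mg$. By (7) and (8), $\sum_k\bar q_k[\Phi_k]_k\le0$. The function $\Phi_k$ is continuous, and

$$(a\,\partial_a\Phi_k,\ b\,\partial_b\Phi_k)=\begin{cases}(\kappa a^\theta,\ -\kappa b^\theta),&a<b,\\ \eta_kP\bar\mu_k^m\,(b/a)\,(1,-1),&a>b.\end{cases}$$

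We evaluate $[\Phi_k]_k$ along two segments in $[1,P]^2$. First hold $b=\rho'_{k^-}$ and let $a=\bar\rho_{k^-}e^u$ for $0\le u\le\log\bar\mu_k$. In both cases above, $a\,\partial_a\Phi_k\ge\eta_ke^{mu}$. Next hold $a=\bar p_k$ and increase $b$ to $p_k'$. Here $b\,\partial_b\Phi_k\ge-\kappa P^\theta$, because $\bar\mu_k\le P$ and $1+m\le\theta$. Integration gives

$$[\Phi_k]_k\ge\frac{\eta_k}{m}(\bar\mu_k^m-1)-\kappa P^\theta\log\mu_k'.$$

Multiply by $m\bar q_k$ and sum. Since $m\log\mu\le\mu^m-1$ and $\eta_k\ge1$, we conclude that $J(\bar x)\le\kappa P^\theta J(x')$. $\square$

The bound does not depend on the size of the tree or on the compressor limits. It also covers equilibria at which a nonlinear solver finds only a local minimum.

## 4 Worst-Case Networks

From now on, $\rho_0=1$ and $\eta_k=1$. In both examples of this section, the equilibrium is the unique solution of each program. Both controllers therefore remain there indefinitely when initialized there.

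### 4.1 Gunbarrel Pipeline

Consider a line of $n$ stages, each made of $S$ identical segments with a compressor on the first. Number the edges and their outlet nodes $1,\dots,E=nS$. The only load is $w>0$ at node $E$, so $\varepsilon=rw^2$. Assume that $\varepsilon<1$, $q^{\max}>w$, that the compressors have $\mu^{\max}\ge R$, and that

$$d:=S(2\varepsilon+\varepsilon^2)\le R^2-1,\qquad n\ge n_0:=\lfloor(R^2-1)/d\rfloor.$$

Let $\bar x$ be the steady state with density one at the end of every stage. Because

$$2\varepsilon\le\psi(\rho)^2-\rho^2\le2\varepsilon+\varepsilon^2\qquad(\rho\ge1),\tag{9}$$

the common compressor ratio $\mu_L$ satisfies $1+2S\varepsilon\le\mu_L^2\le R^2$. Hence $\bar x$ is admissible.

**Theorem 2** *Suppose that $w\le C$, so that gas at minimum density travels at most one segment per step. For $\delta\in\{0,1\}$, the state $\bar x$ is the unique global solution of its own linear and nonlinear programs, and*

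$$\frac{J(\bar x)}{J^*}\ge\frac{n\big((1+2S\varepsilon)^{m/2}-1\big)}{R^m-1+(n-n_0)\big((1-d/R^2)^{-m/2}-1\big)}.\tag{10}$$

*For fixed $\Delta t$, $S$, and pipe parameters, the right-hand side tends to $R^2$ when $n\to\infty$ and then $w\to0$.*

**Proof** Let $x$ satisfy (1)–(3), and put $q_{E+1}=w$. We prove by backward induction that

$$\rho_k\ge\bar\rho_k,\qquad q_k\ge w\rho_k/\bar\rho_k.\tag{11}$$

At the end of a stage, the first inequality is a constraint. At any other node, $\mu_{k+1}=1$, so (2) and the induction hypothesis give $\rho_k\ge\psi(\rho_{k+1})\ge\bar\rho_k$. The second inequality follows from $q_k=q_{k+1}+C(\rho_k-\bar\rho_k)$ and $C\ge w/\bar\rho_k$.

Inequality (11) says that no feasible step reduces the gas velocity anywhere. Together with (2), it implies

$$\frac{\mu_k}{\bar\mu_k}\ge\frac{\rho_k/\bar\rho_k}{\rho_{k-1}/\bar\rho_{k-1}}.$$

Hence $\mu_1\ge\mu_L$ and $\prod_k\mu_k\ge\mu_L^n$. The arithmetic-geometric mean inequality, applied to the $n$ compressors, gives

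$$J(x)\ge J(\bar x)+(q_1-w)(\mu_L^m-1).$$

Since $q_1-w=C\sum_k(\rho_k-\bar\rho_k)$, the state $\bar x$ is the unique minimizer.

For the linear program, let $z_k$, $y_k$, and $\nu_k$ be the relative increments of $\rho_k$, $q_k$, and $\mu_k$. They satisfy

$$y_k=y_{k+1}+\frac{C\bar\rho_k}{w}z_k,\qquad\nu_k+z_{k-1}=z_k+\frac{2\varepsilon}{\bar\rho_k\bar p_k}(y_k-z_k)+\frac{Iw}{\bar p_k}y_k.$$

Here $z_0=y_{E+1}=0$, $z_k\ge0$ at the ends of stages, and $\nu_k=0$ on edges without a compressor. The same induction gives $y_k\ge z_k\ge0$, so $\sum_k\nu_k\ge0$. The linearized energy therefore increases by at least $w(\mu_L^m-1)y_1$, which is positive unless all increments vanish.

To bound $J^*$, let the first $n-n_0+1$ compressors discharge at density $R$ and bypass the others. By (9) and $n_0d\le R^2-1$, this defines an admissible steady state. Its first ratio is $R$, and its next $n-n_0$ ratios are at most $(1-d/R^2)^{-1/2}$. This proves (10). The limit follows by expansion in $\varepsilon$, and the hypotheses on $w$ hold whenever $w$ is small. $\square$

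Theorems 1 and 2 together give the two-sided estimate stated in the introduction.

### 4.2 Cyclic Network

When two routes are available, the MPC may refuse to fill the efficient one.

**Theorem 3** *Fix $R>1$, $\Delta t>0$, $\delta\in\{0,1\}$, and a compressor limit $\mu^{\max}>1$. For every $K$, there is a network with four nodes and one loop that has an equilibrium $\bar x$ with $J(\bar x)>KJ^*$. This equilibrium is the unique global solution of its own linear and nonlinear programs.*

**Proof** Take the edges

$$1:0\mapsto1,\qquad2:1\mapsto2,\qquad3:2\mapsto3,\qquad4:0\mapsto3,$$

with compressors on all but edge 2. Nodes 2 and 3 have equal loads, which we take as the unit of flow, and $q^{\max}=3$. Set $r_4=a$ and $r_1=r_2=r_3=b$, where $0<8b\le a<1$ and $1+a\le\min(R,\mu^{\max})$. Two admissible steady states are

$$\bar q=(1,1,0,1),\quad\bar\rho=(1+b,1,1),\qquad q'=(2,2,1,0),\quad\rho'=(1+4b,1,1).$$

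In the first, $\bar\mu_1>1$, $\bar\mu_3=1$, and $\bar\mu_4=1+a$. In the second, $\mu_1'\le1+8b$, $\mu_3'=1+b$, and $\mu_4'=1$. Thus $J(\bar x)\ge(1+a)^m-1$ and $J^*\le17mb$. Fix $b$ so small that $J(\bar x)>KJ^*$.

For a feasible point of either program, put $u=\rho-\bar\rho$. Then $u_2,u_3,q_3\ge0$, and

$$q_2=1+q_3+C_2u_2,\qquad q_1=q_2+C_1u_1,\qquad q_4=1-q_3+C_3u_3.$$

Each $F_k$ is convex and so lies above its linearization. Both programs therefore imply

$$u_1\ge(1-b)u_2+(2b+I_2)q_3,\qquad\mu_1\ge\bar\mu_1,$$

$$\mu_4-\bar\mu_4\ge(1-a)u_3-(2a+I_4)q_3.$$

In either objective, the term of edge 1 increases by at least $C_1u_1(\bar\mu_1^m-1)$, and that of edge 3 does not decrease. Since $\mu^m$ is $m$-Lipschitz on $[1,\infty)$, the term of edge 4 decreases by at most

$$\big((1+a)^m-1\big)q_3+m(2a+I_4)q_3\le m\,\frac{3a+I_4}{2b+I_2}\,u_1.$$

As $\Delta t\to0$, this fraction stays bounded while $C_1\to\infty$. For small $\Delta t$, the objective thus increases whenever $u_1>0$. If $u_1=0$, then $u_2=q_3=0$, and the term of edge 4 increases unless $u_3=0$. Hence $\bar x$ is the unique minimizer.

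Finally, multiplying all lengths and diameters by $c$, and all loads and flow limits by $c^2$, has the same effect on the normalized equations as dividing $\Delta t$ by $c$. The example therefore exists for every $\Delta t$. $\square$

## 5 Horizon Analysis

We now allow any initial state and any horizon. Consider the line of Section 4.1 with $S=1$ and $\delta=0$. In place of the conditions imposed there, assume that

$$R\le2,\qquad r(q^{\max})^2=R-1,\qquad0<w<q^{\max},\qquad\mu^{\max}\ge M:=R+1-1/R.\tag{12}$$

Equation (2) becomes

$$\mu_k=\frac{\rho_k+rq_k^2/\rho_k}{\rho_{k-1}}.\tag{13}$$

Within the density and flow limits, this ratio is nondecreasing in $q_k$ and $\rho_k$, decreasing in $\rho_{k-1}$, and at most $M\le5/2$.

A *plan* of length $h$ is a sequence of $h$ steps satisfying (1)–(3). It is *optimal* if it globally minimizes the sum of (4) over these steps, with no terminal cost or constraint. A controller has *look-ahead $H$* if, at every sampling time, it applies the first step of an optimal plan of some length $h\le H$. This class includes receding horizon MPC. It also includes executing optimal plans to completion, because their tails are optimal.

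The steady states with all withdrawal node densities equal to $1$ and to $R$ have energies

$$J_{\rm low}=nw\big((1+\varepsilon)^m-1\big),$$

$$J_{\rm high}=w(P^m-1)+(n-1)w\big((1+\varepsilon/R^2)^m-1\big).$$

### 5.1 Structure of Optimal Plans

We use cumulative counts, as in Newell's description of traffic flow [10]. For $1\le k\le n+1$ and $0\le t\le h$, define

$$N_k(t)=wt+C\sum_{j=k}^n(\rho_j(t)-1).$$

If the gas in excess of the minimum density is numbered in order of delivery, then $N_k(t)$ is the number reached at compressor $k$. Equation (1) gives $q_k(t)=N_k(t)-N_k(t-1)$. The flow and density limits become

$$0\le N_k(t)-N_k(t-1)\le q^{\max},\qquad0\le N_k(t)-N_{k+1}(t)\le C(R-1).\tag{14}$$

A *relaxed plan* is any array satisfying (14) with the prescribed $N_k(0)$ and with $N_{n+1}(t)=wt$. Its ratios are defined by (13), and its energy is $\sum_{k,t}q_k\max(\mu_k^m-1,0)$. Plans are exactly the relaxed plans in which all ratios are at least one.

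**Proposition 3** *From every initial state in $[1,R]^n$, an optimal plan of each length exists. Every optimal plan is also optimal among relaxed plans.*

**Proof** The relaxed plans form a compact set, which is nonempty because the densities may be held constant. Among those of least energy, choose one that maximizes $\sum_{k,t}N_k(t)$. It suffices to show that it is a plan.

Suppose that $\mu_k(t)<1$, and take the last such $t$ for this $k$. Then $k\ge2$ and $\rho_k(t)<\rho_{k-1}(t)$. Moreover, $q_k(t)<q^{\max}$, because $rq_k^2<\rho_k(R-\rho_k)\le R-1$ at time $t$. If $t<h$, then $q_k(t+1)>0$. Otherwise $\rho_{k-1}$ could not fall and $\rho_k$ could not rise in the next step, which would give $\mu_k(t+1)<1$.

A small increase of $N_k(t)$ therefore preserves (14). It raises $q_k(t)$ and $\rho_k(t)$, and it lowers $\rho_{k-1}(t)$ and, if $t<h$, the flow $q_k(t+1)$. The energy of compressor $k$ at time $t$ remains zero. No other term increases, by the monotonicity of (13). This contradicts maximality. $\square$

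The next result shows that an optimal plan spends little on gas that it will not deliver. Define

$$\mathcal U=\{k\le n:N_k(0)>wH\},\qquad B=H(q^{\max})^2/C.$$

The set $\mathcal U$ is an initial portion of the line.

**Proposition 4** *The first step of every optimal plan of length $h\le H$ satisfies*

$$\sum_{k\in\mathcal U}q_k\log\mu_k\le\tfrac52B,\qquad q^{\max}\sum_{k\notin\mathcal U}(\rho_k-1)\le B.\tag{15}$$

**Proof** If $j$ is the first edge outside $\mathcal U$, then

$$C\sum_{k\ge j}(\rho_k(1)-1)=N_j(1)-w\le wH+q^{\max}-w\le Hq^{\max}.$$

This proves the second inequality.

For the first, assume that $\mathcal U$ is nonempty. Choose $\xi$ with $wH<\xi<\min_{k\in\mathcal U}N_k(0)$ that differs from every $N_k(t)$. For small $\tau>0$, set

$$\tilde N_k(t)=N_k(t)-\tau\,\mathbf 1\{N_k(t)>\xi\},\qquad\hat N_k(t)=\max\big(\tilde N_k(t),N_k(0)\big).$$

The first operation preserves the order of the finitely many counts and does not increase their differences, so $\tilde N$ satisfies (14). The time-independent array $N_k(0)$ also satisfies (14), and these inequalities are preserved by maxima. Moreover, $\hat N_k(0)=N_k(0)$ and $\hat N_{n+1}(t)=wt$. Thus $\hat N$ is a relaxed plan, and $\hat q\le\tilde q\le q$.

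Only terms with $\hat q_k(t)>0$ contribute to its energy. For these, $\hat N_k(t)=\tilde N_k(t)$. Since $\hat N\ge\tilde N$ at the neighboring edges,

$$\hat\rho_k(t)\le\tilde\rho_k(t)\le\rho_k(t),\qquad\hat\rho_{k-1}(t)\ge\tilde\rho_{k-1}(t).$$

We have $\tilde\rho_{k-1}(t)=\rho_{k-1}(t)$, and hence $\hat\mu_k(t)\le\mu_k(t)$, unless $k\ge2$ and $N_{k-1}(t)>\xi>N_k(t)$. At most one edge is exceptional in this way at each time. On that edge, $\tilde\rho_{k-1}=\rho_{k-1}-\tau/C\ge1$, so $\hat\mu_k\le\mu_k(1+\tau/C)$. The exceptional terms add at most $Hq^{\max}M^mm\tau/C$ to the energy.

If $k\in\mathcal U$ and $q_k(1)>0$, then $\hat q_k(1)=q_k(1)-\tau$, and this edge is not exceptional at time one. Its energy falls by at least $\tau(\mu_k(1)^m-1)\ge\tau m\log\mu_k(1)$. Proposition 3 now implies

$$\sum_{k\in\mathcal U,\ q_k(1)>0}\log\mu_k(1)\le M^mHq^{\max}/C.$$

Multiplication by $q^{\max}$ completes the proof. $\square$

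### 5.2 Closed-Loop Energy

Let $\langle J\rangle_T$ denote the average of (4) over the first $T$ steps of a trajectory.

**Theorem 4** *Consider the line with $S=1$ and $\delta=0$ under (12). There is a constant $K$, independent of $n$, $H$, and the initial state in $[1,R]^n$, with the following properties.*

*(i) Every controller with look-ahead $H$ remains feasible and satisfies*

$$\liminf_{T\to\infty}\langle J\rangle_T\ge J_{\rm low}-KH.$$

*(ii) Executing optimal plans of length $H$ to completion gives*

$$\limsup_{T\to\infty}\langle J\rangle_T\le J_{\rm high}+Kn^2/H.$$

*(iii) Every feasible trajectory satisfies $\liminf_{T\to\infty}\langle J\rangle_T\ge J_{\rm high}-K$.*

**Proof** Feasibility follows from Proposition 3. For one step from $\bar\rho$ to $\rho$, equation (13) gives $q_k\log\mu_k=W_k+L_k$, where

$$W_k=q_k\log(1+rq_k^2/\rho_k^2),\qquad L_k=q_k\log(\rho_k/\rho_{k-1}).$$

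Let $V(\rho)=C\sum_k(\rho_k\log\rho_k-\rho_k)$ be the usual isothermal free energy, and put $\Delta V=V(\rho)-V(\bar\rho)$. Summation by parts, equation (1), and convexity of $V$ yield

$$\sum_kL_k=C\sum_k(\rho_k-\bar\rho_k)\log\rho_k+w\log\rho_n\ge\Delta V.\tag{16}$$

Suppose that the step is taken by a controller with look-ahead $H$. The second inequality of (15) gives $\sum_{k\notin\mathcal U}L_k\le B$. With the first inequality and (16), we obtain

$$\sum_{k\in\mathcal U}W_k\le\tfrac72B-\Delta V.\tag{17}$$

Define $W^0(q)=q\log(1+rq^2)$, which is convex for $q\ge0$. Concavity of the logarithm gives $W^0(q_k)\le\rho_k^2W_k$. Since $\rho_k\le2$ and $W_k\le q^{\max}$,

$$W^0(q_k)-W_k\le3\min\big(W_k,\ q^{\max}(\rho_k-1)\big).$$

We use the first alternative on $\mathcal U$ and the second elsewhere. Equations (15)–(17) then give

$$\sum_kq_k\log\mu_k\ge\sum_kW^0(q_k)-14B+4\Delta V.\tag{18}$$

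The densities are bounded, so the time average of $\Delta V$ tends to zero and that of each $q_k$ tends to $w$. By Jensen's inequality, the time average of the left-hand side of (18) has lower limit at least $nw\log(1+\varepsilon)-14B$. Finally,

$$\mu^m-1\ge\mu_0^m-1+m\mu_0^m(\log\mu-\log\mu_0)\tag{19}$$

for every $\mu_0>0$. Take $\mu_0=1+\varepsilon<2$, multiply by $q_k$, sum, and average. This proves (i), with error at most $28B$.

For (iii), use (16) and the convex lower bound $W_k\ge q_k\log(1+rq_k^2/R^2)$. Averaging as above, with $\mu_0=1+\varepsilon/R^2$ in (19), gives the lower bound $nw((1+\varepsilon/R^2)^m-1)\ge J_{\rm high}-w(P^m-1)$.

For (ii), put $t_0=\lceil nC(R-1)/(q^{\max}-w)\rceil=O(n)$ and consider

$$\rho_k(t)=\rho_k(0)+\big(R-\rho_k(0)\big)\min(1,t/t_0).$$

The corresponding flows lie in $[w,q^{\max}]$, so this is a relaxed plan. Each of its first $t_0$ steps costs at most $nq^{\max}M$, and each later step costs $J_{\rm high}$. By Proposition 3, every optimal plan of length $H$ costs at most $HJ_{\rm high}+t_0nq^{\max}M$. Averaging over successive plans proves (ii). $\square$

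Fix the segment parameters, the load, and $\Delta t$, and let $n\to\infty$. If $H=o(n)$, the long-run energy of the controller is asymptotically at least

$$\frac{(1+\varepsilon)^m-1}{(1+\varepsilon/R^2)^m-1}$$

times the optimum, and this factor tends to $R^2$ as $\varepsilon\to0$. If $H/n\to\infty$, the controller in (ii) is asymptotically optimal among all feasible trajectories. The transit time at minimum density is $nC/w$ steps, so it determines the order of the necessary horizon. In particular, saving a fixed fraction of $J_{\rm low}$ requires programs with $\Omega(n^2)$ variables, whereas the one-step programs have $O(n)$.

## 6 Computational Example

We evaluate Theorem 2 with parameters from the 5-node example of [1]. These are density limits of 21 and 35 kg/m³, $\mu^{\max}=1.7$, $D=0.9144$ m, $\lambda=0.01$, and $\sigma=377.964$ m/s. We take $\gamma=1.3$, segments of 10 km, and a compressor every 80 km. The velocity at minimum density is 8 m/s, which corresponds to about 110 kg/s.

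Then $\varepsilon\approx0.0245$ and $n_0=4$. The condition $w\le C$ holds for $\Delta t\le1250$ s, which includes the 5, 10, and 20 minute intervals used in [1].

**Table 1.** Lower bounds from (10), rounded down.

| Compressors | Length (km) | $J(\bar x)/J^*$ |
|---|---|---|
| 5 | 400 | 1.35 |
| 10 | 800 | 1.67 |
| 20 | 1600 | 1.88 |
| 40 | 3200 | 2.01 |

Theorem 1 bounds the ratio by 2.91 for every equilibrium of these pipelines. On the 800 km line, both controllers sustain a state that is at most 60% optimal. This does not conflict with the simulations in [1], which compare energy over one day on other networks. Table 1 compares energy rates in sustained operation, where the initial cost of filling is negligible.

## 7 Conclusions

Under constant loads and the assumptions of Section 3, equilibria of one-step MPC have an energy guarantee that is uniform over trees. For equal efficiencies and fine meshes, the best possible factor is $(\rho^{\max}/\rho^{\min})^2$. No such factor exists once a loop is allowed. On the friction-dominated line of Section 5, the loss persists for all initial states until the horizon is of the order of the transit time.

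Several questions remain. Theorem 1 compares equilibria with steady states. It does not establish convergence to an equilibrium, nor does it compare the MPC with time-varying operation. Theorem 4 has not been extended to inertia or to several segments per stage. Finally, our lower bounds concern controllers that assign no value to the gas left in the pipeline. A linear terminal penalty of the kind proposed in [12] would supply this value without enlarging the programs of [1], and its worst-case performance under varying loads merits study.
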